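# Reference priors on the whole parameter space for seismic fragility curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Seismic fragility curves are often estimated from a few binary observations, so the prior has a strong influence. Van Biesbroeck, Gauchy, Feau and Garnier proposed to select it by maximizing the mutual information, and were led to the Jeffreys prior. The theorems behind this choice require a compact parameter set. Here the Jeffreys prior is improper, and it gives no posterior when failures and non-failures are separated. This paper solves the maximization problem on the whole parameter space, as the sample size $k$ grows. For general regular models, we prove that the exact maximizers converge locally to the Jeffreys prior after an explicit renormalization, provided the maximal information is $o(k)$. For fragility models, we then find where their mass lies. With one intensity measure, the maximal information is $\log k+\log\log k+\mathrm{const}+o(1)$, with an explicit constant, and the optimal log standard deviation behaves as $k^{-V}$ with $V$ uniform on $[0,1]$. With $d\ge2$ intensity measures, it is $d\log k+\mathrm{const}+o(1)$, and the limiting prior is determined by a Poisson experiment instead of the Fisher information. These results give the reference posterior for almost every data set. It is the Jeffreys posterior when the data overlap, and a proper distribution on unit-step functions when they are separated.

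## 1. Introduction

A fragility curve gives the probability that a structure fails as a function of an intensity measure (IM) of the ground motion. Such curves have been part of probabilistic risk studies for nuclear facilities since the 1980s [1]. When only failures and non-failures are recorded, the usual model is log-normal, with median $\alpha$ and log standard deviation $\beta$.

Van Biesbroeck et al. [2] applied Bernardo's criterion [3] to this model: an objective prior should maximize the information that $k$ observations carry about the parameter, for large $k$. They derived the Jeffreys prior and showed that it behaves like $1/\beta$ as $\beta\to0$. They also noted that its posterior is improper when a threshold separates failures from non-failures, which is common in small samples. Later work restores propriety by constraining the optimization [4, 5]. This leaves open what the unconstrained criterion selects, and which inference it prescribes for separated data.

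The existing theory does not answer these questions. Clarke and Barron [6] proved the asymptotic optimality of the Jeffreys prior on compact sets. In that setting, Scholl [7] proved that the exact maximizers converge weakly to it. The formal definition of Berger, Bernardo and Sun [8] also fixes a compact set before letting $k$ grow. Without compactness, the maximal information can be finite while the Jeffreys integral is infinite [9]. Numerical studies show that exact maximizers can favor the boundary of a model [10].

The closest quantitative results concern a different quantity, the worst-case regret of binary regression. Drmota, Jacquet, Wu and Szpankowski [11] studied its leading order for unrestricted coefficients. Drmota, Jacquet and Szpankowski [12] determined it up to $O(\log\log k)$ for coefficients of norm $O(k/\log^{4.5}k)$ and covariates uniform in a ball. Their regularized Shtarkov sum already shows a logarithmic factor when there are two coefficients. To identify optimal priors, however, one needs an error $o(1)$ and no bound on the coefficients. For several IMs, the optimal mass turns out to lie beyond the range treated in [12].

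In this paper, we obtain this precision for any number of IMs, for the probit and logit links among others, and for a wide class of IM distributions. We treat the exponential of the maximal information as a set function. It is subadditive, it dominates the renormalized optimal prior, and it is almost additive over regions that the data can distinguish.

The model is set out in Section 2. Section 3 gives the general theorem for non-compact parameter spaces. Section 4 determines the optimal priors and the reference posterior for fragility models. Section 5 evaluates competing priors, and Section 6 concludes. Appendix A establishes the information asymptotics, from which Appendix B deduces the main results.

## 2. Bayesian model for parametric fragility curves and surfaces

Let $X\in\mathbb R^d$ be the vector of logarithms of the IMs, with density $p$, and let $Z\in\{0,1\}$ indicate failure. The model is

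$$
\mathbb P_\theta(Z=1\mid X=x)=f_\theta(x)=F\Big(\frac{u\cdot x-t}{\beta}\Big),\qquad \theta=(h,\beta)\in\Theta=\mathcal H\times(0,\infty),
$$

where $h=(u,t)$ is an oriented hyperplane. For $d=1$ we set $u=1$ and $t=\log\alpha$, so that $F=\Phi$ gives the model of [2]. For $d\ge2$ we take $\mathcal H=S^{d-1}\times\mathbb R$, with its volume measure $dh$. The law of $(X,Z)$ is denoted by $P_\theta$. The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 1.** The density $p$ is continuous and positive, and $p(x)\le Ce^{-c|x|}$.

**Assumption 2.** The distribution function $F$ is $C^3$, with $F'>0$ and $F(s)(1-F(s))\le Ce^{-c|s|}$. The first three derivatives of $\log F$ and $\log(1-F)$ grow at most polynomially.

Both are in force for all results on fragility models. They cover log-normal IMs and the probit and logit links.

We also use the coefficients $w=(u,-t)/\beta$, for which $f_\theta(x)=F(w\cdot\tilde x)$ with $\tilde x=(x,1)$. If $|w_n|\to\infty$ and $w_n/|w_n|\to\omega$, the curves converge almost everywhere to $\mathbf 1\{\omega\cdot\tilde x>0\}$. The closure $\overline\Theta$ of the model in $L^1(p)$ is therefore compact. It adds the unit steps $\mathbf 1\{u\cdot x>t\}$, for which we write $\beta=0$, and the constant functions, for which we write $\beta=\infty$. Priors and posteriors are regarded as measures on $\overline\Theta$.

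## 3. Reference prior theory without compactness

Consider any measurable family $(P_\theta)$ on a Polish space. For a proper prior $\pi$, put $Q_\pi=\int P_\theta^{\otimes k}\pi(d\theta)$ and define

$$
I(\pi|k)=\int KL(P_\theta^{\otimes k}\|Q_\pi)\,\pi(d\theta),\qquad
M_k(E)=\sup_{\pi(E)=1}e^{I(\pi|k)},
$$

with $M_k(\emptyset)=0$. The unnormalized Jeffreys density is $J=\sqrt{\det\mathcal I}$, where $\mathcal I$ is the Fisher information of one observation.

We call the family *regular* on an open set $U\subset\mathbb R^m$ if three conditions hold there:

- it is identifiable, with positive densities $\ell_\theta$ that are $C^3$ in $\theta$;
- $\mathcal I$ is positive definite;
- every point has a neighborhood $O$ with $\int\sup_O\ell_\theta\,(1+\sup_O|\partial\log\ell_\theta|^4)<\infty$ for all derivatives $\partial$ of orders one to three.

These conditions imply those of Clarke and Barron [6]. Their theorem states that, for a closed rectangle $K\subset U$ and a positive continuous probability density $\rho$ on $K$,

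$$
I(\rho|k)=\frac m2\log\frac{k}{2\pi e}+\int_K\rho\log\frac J\rho+o(1),
\qquad
M_k(K)\sim\Big(\frac k{2\pi e}\Big)^{m/2}\int_KJ. \tag{1}
$$

The full parameter space may be larger than $U$. We call the family *sound* on $U$ if, whenever $P_{\theta_n}\to P_\theta$ weakly with $\theta\in U$, the $\theta_n$ eventually lie in $U$ and converge to $\theta$.

**Theorem 1.** *Let the family be regular and sound on $U$. Let $\Theta_k$ be parameter sets that eventually contain each compact subset of $U$. Suppose that $\pi_k$ maximizes $I(\cdot|k)$ among priors on $\Theta_k$, with maximum $I_k^*=o(k)$. Then, for every continuous $\varphi$ with compact support in $U$,*

$$
e^{I_k^*}\Big(\frac{2\pi e}{k}\Big)^{m/2}\int\varphi\,d\pi_k\longrightarrow\int_U\varphi(\theta)J(\theta)\,d\theta .
$$

The Jeffreys integral may be infinite, and $\pi_k$ may give vanishing mass to every compact set. The conclusion is $q$-vague convergence in the sense of [13], with an explicit normalization. One may take $\Theta_k$ to be the whole space when its maximal information is attained and is $o(k)$.

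For the fragility model, we set $\Theta_k=\overline\Theta$ and $I_k^*=\log M_k(\overline\Theta)$. With $H$ denoting entropy, $I(\pi|k)=H(\mathbf Z|\mathbf X)-H(\mathbf Z|\mathbf X,\theta)$. Since $\mathbf Z$ takes finitely many values and the likelihood is continuous from $\overline\Theta$ into $L^1$, this is weakly continuous in $\pi$. Maximizers therefore exist, and $I_k^*$ is also the supremum over priors on $\Theta$. A sequence of priors is *asymptotically optimal* if $I_k^*-I(\pi_k|k)\to0$.

## 4. Constructing the reference prior

### 4.1. One intensity measure

Define

$$
\gamma_j=\int_{\mathbb R}\frac{s^jF'(s)^2}{F(s)(1-F(s))}\,ds,\qquad \kappa=\sqrt{\gamma_0\gamma_2-\gamma_1^2}.
$$

For the logit link $\kappa=\pi/\sqrt3$, and for the probit link $\kappa\approx2.0$.

**Theorem 2.** *If $d=1$, then*

$$
I_k^*=\log k+\log\log k+\log\frac{\kappa}{2\pi e}+o(1).
$$

*Under every asymptotically optimal sequence of priors,*

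$$
\Big(\log\alpha,\ \frac{\log(1/\beta)}{\log k}\Big)\Longrightarrow \Pi\otimes\mathrm{Uniform}[0,1],\qquad \Pi(dt)=p(t)\,dt .
$$

Thus the median is asymptotically distributed as the IM, while the constant in $I_k^*$ does not depend on the IM distribution.

### 4.2. Several intensity measures

Fix $h=(u,t)$. Consider a Poisson process of points $(y,s)\in u^\perp\times\mathbb R$ with intensity $p(tu+y)\,dy\,ds$. Independently label each point as a failure with probability

$$
F\big((s+v\cdot y-\tau)/b\big),\qquad (v,\tau)\in u^\perp\times\mathbb R,\quad b\ge0, \tag{2}
$$

where $b=0$ means a unit step. Let $m_h(D,B)$ be the exponential of the supremum of the mutual information in this experiment, over priors for $((v,\tau),b)$ on $D\times[0,B]$. Set

$$
\Lambda_B(h)=\inf_D\frac{m_h(D,B)}{\operatorname{vol}D},\qquad \Lambda(h)=\lim_{B\to\infty}\Lambda_B(h).
$$

The infimum runs over closed nondegenerate parallelepipeds, and the limit is monotone.

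**Theorem 3.** *If $d\ge2$, then $0<\int_{\mathcal H}\Lambda<\infty$ and*

$$
I_k^*=d\log k+\log\int_{\mathcal H}\Lambda(h)\,dh+o(1).
$$

*Under every asymptotically optimal sequence of priors, $k\beta$ is bounded in probability, and $h$ converges in distribution to $\Pi(dh)\propto\Lambda(h)\,dh$. The law $\Pi$ has full support.*

*If $X\sim\mathcal N(0,\mathrm{Id})$, then, whatever the link,*

$$
\Pi=\mathrm{Uniform}(S^{d-1})\otimes\mathcal N(0,1/d).
$$

The last statement covers jointly log-normal IMs after an affine change of coordinates.

### 4.3. The reference posterior

Fix a data set $(x_i,z_i)_{i\le n}$ and put $\epsilon_i=2z_i-1$. Following [14], we distinguish two cases.

- The data are *separated* if some $(u,t)\in\mathcal H$ satisfies $\epsilon_i(u\cdot x_i-t)>0$ for all $i$. This includes samples with only failures or no failure.
- They *overlap* if $\min_i\epsilon_i\,w\cdot\tilde x_i<0$ for every $w\ne0$, where we require $w_1\ge0$ when $d=1$.

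Almost every data set is of one of these types. For $d=1$ it suffices that the $x_i$ are distinct. For $d\ge2$ and points in general position, the $\tilde x_i$ orthogonal to any $w\neq0$ are linearly independent, so a weak separation can be perturbed into a strict one.

As in [3], the reference posterior is obtained by keeping the data fixed and letting $k\to\infty$.

**Theorem 4.** *Let $\pi_k$ be any maximizers of $I(\cdot|k)$ on $\overline\Theta$.*

*(a) If the data overlap, the Jeffreys posterior is proper, and the posteriors under $\pi_k$ converge weakly to it.*

*(b) If the data are separated, the posteriors under $\pi_k$ converge weakly to the law of a unit step. Its hyperplane has distribution $\Pi$ conditioned on separating the data. This holds for every asymptotically optimal sequence.*

For a single IM $A=e^X$, let $a_-$ be the largest value observed without failure, or $0$ if there is none. Let $a_+$ be the smallest value observed with failure, or $\infty$ if there is none. In case (b), the mean curve under the reference posterior is

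$$
a\longmapsto\mathbb P(A\le a\mid a_-<A<a_+).
$$

### 4.4. Discussion

A count explains the two regimes. For $1/k\le\lambda\le1$, the layer $\beta\in[\lambda/2,\lambda]$ contains about $k^d(k\lambda)^{-(d-1)/2}$ distinguishable curves. For $d=1$, each of the $\log_2k$ layers contributes equally. For $d\ge2$, the layers near $\beta=1/k$ dominate, and only a bounded number of observations fall in their transition zones. The rate $1/\beta$ found in [2] is thus the critical case.

For $d\ge2$, the limit $\Pi$ cannot be recovered from the decay of the Jeffreys prior. With standard Gaussian $X$, the Fisher matrix is asymptotic to $\Phi'(t)/\beta$ times a constant matrix as $\beta\to0$. This suggests the variance $2/(d+1)$ for $t$, whereas the correct variance is $1/d$.

Theorem 4(a) justifies the posterior used in [2] for overlapping data, although the optimal priors give vanishing mass to the region where it lives. Theorem 4(b) shows that the degenerate curves obtained from separated data are prescribed by the information criterion itself.

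## 5. Competing priors

A prior can be evaluated by its loss $I_k^*-I(\pi|k)$. For $d=1$, write $p_*(t)=\min_{|x-t|\le1}p(x)$.

**Proposition 1.** *(a) Every fixed proper prior on $\Theta$ has loss at least $(1-o(1))\log\log k$ if $d=1$, and at least $(\frac{d-1}2-o(1))\log k$ if $d\ge2$.*

*(b) Let $d=1$ and suppose $\int p\,|\log p_*|<\infty$, as is the case for a log-normal IM. Then the priors*

$$
\pi_k^\flat(dt,d\beta)=p(t)\,dt\ \frac{\mathbf 1\{1/k\le\beta\le1\}}{\beta\log k}\,d\beta
$$

*are asymptotically optimal.*

Part (a) applies to every proper member of the family $J\beta^\gamma$ of [5]. For a log-normal IM, $\pi_k^\flat$ is the prior of Straub and Der Kiureghian [15], calibrated as in [2] and truncated to $\beta\in[1/k,1]$. Without truncation its posterior is improper [2]. With this truncation it attains the maximal information up to $o(1)$, and its posterior is proper for every sample.

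## 6. Conclusion

The mutual information criterion can be solved for fragility models without restricting the parameters. Its maximizers reproduce the Jeffreys prior locally, but their mass moves to unit-step functions according to the laws of Theorems 2 and 3. The local limit governs the posterior for overlapping data, and the global limit governs it for separated data.

These results are asymptotic and make no claim about frequentist coverage in small samples. For $d\ge2$, the additive constant is given by a variational formula and is not evaluated in closed form. As in [2], the prior is chosen before the IM values are observed.

## Appendix A. Information asymptotics

This appendix estimates $M_k$ on the regions of $\overline\Theta$. Global bounds are stated in A.1 and sharp asymptotics in A.2. The proofs follow in A.3.

### A.1. Global bounds

**Proposition 2.** *We have $I_k^*=O(\log k)$. Moreover, there is $c_0>0$ such that the following hold for all integers $T\ge0$.*

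*(a) A box $E$ with sides $r_1,\dots,r_{d+1}$ in the coordinates $w$ satisfies $M_k(E)\le C\prod_i(1+r_i\sqrt k)$.*

*(b) If $d=1$, then $M_k\{\beta\notin(1/k,1)\}\le Ck$. For $0\le v<v'\le1$,*

$$
M_k\{|t|\ge T,\ k^{-v'}\le\beta\le k^{-v}\}\le Ce^{-c_0T}(v'-v)\,k\log k+Ck .
$$

*(c) If $d\ge2$, then $M_k(\overline\Theta)\le Ck^d$. For $B\ge e^{c_0T}$,*

$$
M_k\big(\overline\Theta\setminus\{|t|\le T,\ \beta\le B/k\}\big)\le C(e^{-c_0T}+B^{-1/2})k^d+Ck^{(d+1)/2}.
$$

### A.2. Asymptotics near the unit-step functions

**Proposition 3.** *Let $d=1$. On the block $\Gamma=[t_0,t_0+\lambda)\times[\lambda,2\lambda)$, let $\rho_\Gamma$ be the prior proportional to $dt\,d\beta/\beta$. As $\lambda\to0$ and $k\lambda\to\infty$, uniformly for bounded $t_0$,*

$$
e^{I(\rho_\Gamma|k)}\sim M_k(\Gamma)\sim\frac{\kappa\log2}{2\pi e}\,k\lambda\,p(t_0).
$$

**Proposition 4.** *Let $d\ge2$ and $B>0$. For every compact $E\subset\mathcal H$,*

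$$
\limsup_k k^{-d}M_k(E\times[0,B/k])\le\int_E\Lambda_B,
\qquad
\liminf_k k^{-d}M_k(\overline\Theta)\ge\int_{\mathcal H}\Lambda_B .
$$

*Moreover, $\Lambda_B$ has positive integral over every nonempty open set.*

### A.3. Proofs

We begin with four lemmas. The first two are elementary and hold for any experiment. The first assertion of Lemma 2 is the classical characterization of channel capacity [16]. We write $Y$ for the sample and $H_2$ for the binary entropy. We use the identity

$$
\int KL(P_\theta^{\otimes k}\|Q)\,\rho(d\theta)=I(\rho|k)+KL(Q_\rho\|Q). \tag{A.1}
$$

If $(E_i)$ is a finite partition and $\iota$ is the index of the set containing $\theta$, the chain rule gives

$$
I(\pi|k)=\sum_i\pi(E_i)\big[I(\pi(\cdot|E_i)|k)-\log\pi(E_i)\big]-H(\iota|Y). \tag{A.2}
$$

**Lemma 1.** *The set function $M_k$ is finitely subadditive. If $(\pi_k)$ is asymptotically optimal and*

$$
\limsup e^{-I_k^*}M_k(E_k)\le a,\qquad \limsup e^{-I_k^*}M_k(E_k^c)\le1-a,
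$$

*then $\pi_k(E_k)\to a$.*

*Proof.* By (A.2) and Jensen's inequality,

$$
I(\pi|k)\le\sum_i\pi(E_i)\log\frac{M_k(E_i)}{\pi(E_i)}\le\log\sum_iM_k(E_i).
$$

Apply the first inequality to $\{E_k,E_k^c\}$. Every limit point $x$ of $\pi_k(E_k)$ then satisfies $x\log\frac xa+(1-x)\log\frac{1-x}{1-a}\le0$, so $x=a$. ∎

**Lemma 2.** *Let $\pi$ maximize $I(\cdot|k)$ on a parameter set, with finite maximum $I^*$. Then $KL(P_\theta^{\otimes k}\|Q_\pi)\le I^*$ throughout that set. For every measurable $E$,*

$$
e^{I^*}\pi(E)\le M_k(E). \tag{A.3}
$$

*Proof.* Put $\pi_s=(1-s)\pi+s\delta_\theta$. By (A.1),

$$
I^*\ge I(\pi_s|k)\ge(1-s)I^*+s\,KL(P_\theta^{\otimes k}\|Q_{\pi_s}).
$$

Lower semicontinuity as $s\to0$ gives the first assertion. Equality holds $\pi$-almost everywhere, since the $\pi$-average is $I^*$. For $\rho=\pi(\cdot|E)$ we have $Q_\pi\ge\pi(E)Q_\rho$. Hence (A.1) yields $I^*\le I(\rho|k)-\log\pi(E)$. ∎

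We return to the fragility model. Put $g_\theta=\arcsin\sqrt{f_\theta}$ and $\operatorname{osc}_E(x)=\sup_{\theta,\theta'\in E}|g_\theta(x)-g_{\theta'}(x)|$. By Assumption 2, the function $G=\arcsin\sqrt F$ satisfies $0<G'(s)\le Ce^{-c|s|}$.

**Lemma 3.** *Under any prior on $E$, a label observed at $x$ carries information at most $\operatorname{osc}_E(x)^2$. Consequently,*

$$
\log M_k(E)\le k\int\operatorname{osc}_E^2\,p. \tag{A.4}
$$

*Let $0<\delta\le\lambda\le1$. Suppose that $u,t,\beta$ each vary by at most $\delta$ on $E$. Suppose also that either $\beta\in[\lambda/2,\lambda]$ on $E$, or $\delta=\lambda$ and $\beta\in[0,\lambda]$ on $E$. Take a hyperplane $(u_0,t_0)$ occurring in $E$ and write $x=(t_0+S)u_0+y$ with $y\perp u_0$. For every sufficiently small $c_0>0$,*

$$
\operatorname{osc}_E(x)^2p(x)\le C\frac{\delta^2}{\lambda^2}e^{-c_0(|t_0|+|y|+|S|/\lambda)},
\qquad
\int\operatorname{osc}_E^2\,p\le Ce^{-c_0|t_0|}\frac{\delta^2}\lambda . \tag{A.5}
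$$

*Proof.* Suppose that a Bernoulli parameter lies in $[a,b]$. Its Kullback–Leibler divergence from the midpoint is bounded by its $\chi^2$ divergence, and hence by

$$
\frac{(b-a)^2}{2(a+b)}+\frac{(b-a)^2}{2(2-a-b)}
\le(\sqrt b-\sqrt a)^2+(\sqrt{1-a}-\sqrt{1-b})^2
\le(\arcsin\sqrt b-\arcsin\sqrt a)^2 .
$$

The first assertion follows from (A.1). Conditional independence of the labels gives (A.4).

Put $W=1+|x|$. On $E$, and on segments joining its points, $|u\cdot x-t-S|\le\lambda W$. So $s=(u\cdot x-t)/\beta$ satisfies $|s|\ge(|S|/\lambda-W)_+$. In the first case, the gradient of $G(s)$ in $(u,t,\beta)$ is at most $CWe^{-c|s|}/\lambda$. In the second case, all values of $s$ have the same sign whenever $|S|/\lambda>W$. Both cases give

$$
\operatorname{osc}_E(x)\le C(\delta/\lambda)We^{-c(|S|/\lambda-W)_+}
\le C(\delta/\lambda)We^{c_0W-c_0|S|/\lambda}.
$$

For small $c_0$, we have $W^2e^{2c_0W}p(x)\le Ce^{-c_0|t_0+S|-c_0|y|}$. Since $|t_0+S|\ge|t_0|-|S|/\lambda$, this proves (A.5). ∎

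Let $\mathrm{Hel}(\theta,\theta')=1-\int\sqrt{dP_\theta\,dP_{\theta'}}$.

**Lemma 4.** *Let $d=1$ and $\theta,\theta'\in\Theta$ with $\beta\le1$. With $\Delta=|t-t'|+|\beta-\beta'|$,*

$$
\mathrm{Hel}(\theta,\theta')\ge c\,p_*(t)\min(\Delta^2/\beta,\ \Delta,\ 1).
$$

*Proof.* We have $\mathrm{Hel}\ge\frac12\int(f_\theta-f_{\theta'})^2p$. Restrict the integral to $|x-t|\le1$. Put $\tau=(t'-t)/\beta$, $\sigma=\beta'/\beta$ and $D=|\tau|+|\sigma-1|$. It suffices to prove, for $r=1/\beta\ge1$, that

$$
\int_{-r}^r\big[F(\xi)-F((\xi-\tau)/\sigma)\big]^2d\xi\ge c\min(D^2,D,r).
$$

Fix a large $D_0$. On the compact set $\{\sigma\ge0,\ D\le D_0\}$, the integral over $[-1,1]$ is continuous and vanishes only at $D=0$. Its quadratic expansion there is nondegenerate, because $F'(\xi)$ and $\xi F'(\xi)$ are linearly independent. It is therefore at least $cD^2$.

For $D>D_0$, put $r'=\min(r,D/D_0)\ge1$. If $|\tau|\ge r'$, then $F((\xi-\tau)/\sigma)-F(0)$ has constant sign on $(-r',r')$. Otherwise $\sigma\ge(D_0-1)r'$, and $|\xi-\tau|/\sigma\le2/(D_0-1)$ on that interval. For $D_0$ large, the integrand is in either case bounded below on one of the intervals $\pm[r'/2,r']$. The integral is then at least $cr'$. ∎

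#### A.3.1. Proof of Proposition 2

Since $|\nabla_wg_\theta(x)|\le C(1+|x|)$, a cube of side $k^{-1/2}$ in $w$ has $M_k\le C$ by (A.4). Subadditivity gives (a).

Put $n_j=ke^{-c_0j}$ and $T_k=(\log k)/c_0$. Consider an integer $j\le T_k$, so that $n_j\ge1$. Use (A.4) and (A.5) on cells of side $\delta=1/n_j$, and then on cells of side $\delta=\sqrt{\lambda/n_j}$. Each cell has $M_k\le C$. Counting cells gives

$$
\begin{aligned}
M_k\{j\le|t|\le j+1,\ \beta\le1/n_j\}&\le Cn_j^d,\\
M_k\{j\le|t|\le j+1,\ \lambda/2\le\beta\le\lambda\}&\le Cn_j^d(n_j\lambda)^{-(d-1)/2}\qquad(1/n_j\le\lambda\le1).
\end{aligned}\tag{A.6}
$$

On $\{t\ge T_k,\ \beta\le1\}$, we have $f_\theta(x)\le F(-T_k/2)$ whenever $|x|\le T_k/2$. Thus $\int\operatorname{osc}^2p\le Ce^{-cT_k}\le C/k$ if $c_0$ is small, and this set has $M_k\le C$. The set $\{t\le-T_k,\ \beta\le1\}$ is treated in the same way with $1-f_\theta$.

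For $\beta\ge1$, write $w=(w',w'')$ with $|w'|\le1$. If $j\le|w''|\le j+1$, then $|\nabla_wg_\theta|^2\le CW^2e^{c_0(W-j)}$. Cubes of side $n_j^{-1/2}$ therefore have $M_k\le C$. The two sets $\pm w''\ge T_k$, with the constants $0$ and $1$ included, are treated as in the preceding paragraph. Hence

$$
M_k\{\beta\ge1\}\le C+C\sum_jn_j^{(d+1)/2}\le Ck^{(d+1)/2}.
$$

It remains to sum (A.6) over $j$ and over dyadic layers. If $d=1$, each layer contributes at most $Cn_j$, which gives (b). If $d\ge2$, the sum over layers is geometric. It is at most $Cn_j^d$ in total. For $j<T$, the layers meeting $\{\beta>B/k\}$ contribute at most $Ce^{-c_0j}B^{-(d-1)/2}k^d$. This gives (c). In both cases $I_k^*=O(\log k)$. ∎

#### A.3.2. Proof of Proposition 3

We compare the block with two fixed regular models, to which (1) applies. Put $x=t_0+\lambda\xi$, $t=t_0+\lambda\tau$ and $\beta=\lambda\sigma$. Then $f=F((\xi-\tau)/\sigma)$, the parameter lies in $K=[0,1]\times[1,2]$, and $\rho_\Gamma$ has density $\rho=1/(\sigma\log2)$. Set

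$$
\mathcal I_R=\int_{-R}^R\frac{\nabla f\,\nabla f^{T}}{f(1-f)}\,d\xi .
$$

As $R\to\infty$, $\mathcal I_R\to\mathcal I_\infty$ uniformly on $K$. A change of variable gives $\sqrt{\det\mathcal I_\infty}=\kappa/\sigma$.

*Lower bound.* Let $p^-$ be the minimum of $p(t_0+\lambda\xi)$ over $|\xi|\le R$, so that $p^-\sim p(t_0)$. Discard the observations outside this window. Retain each one inside it with probability $p^-/p(x)$. This leaves $N\sim\mathrm{Bin}(k,2R\lambda p^-)$ observations from the fixed model with $\xi$ uniform on $[-R,R]$. Its Fisher information is $\mathcal I_R/(2R)$.

Information increases with the sample size, and $\mathbb P(N<(1-\eta)\mathbb EN)\le1/(\eta^2\mathbb EN)$ for every $\eta>0$. Data processing and (1) therefore give

$$
I(\rho_\Gamma|k)\ge\log\frac{k\lambda p(t_0)}{2\pi e}+\int_K\rho\log\frac{\sqrt{\det\mathcal I_R}}\rho-o(1).
$$

The integral tends to $\log(\kappa\log2)$ as $R\to\infty$.

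*Upper bound.* Replace $Z$ by the equivalent label $\mathbf 1\{Z\ne\mathbf 1\{\xi>0\}\}$. Its mean $e_\theta(\xi)$ is at most $Ce^{-2c_1|\xi|}$ on a neighborhood of $K$, for some $c_1>0$. Let $q(\xi)=1$ for $|\xi|\le R$ and $q(\xi)=e^{-c_1|\xi|}$ otherwise. For large $R$, we have $e_\theta\le q/2$ outside $[-R,R]$.

Generate the labels as follows. Declare each observation active with probability $q(\xi)$. An active observation receives a Bernoulli label with mean $e_\theta/q$, and an inactive one receives the label $0$. Revealing which observations are active can only increase the information. The inactive ones then carry none.

Since $p$ is bounded and $p(t_0)$ is bounded below, the sub-probability density of an active $\xi$ is at most $(1+o(1))\lambda p(t_0)\nu(\xi)$. Here $\nu=1$ on $[-R,R]$ and $\nu=C_1q$ elsewhere, with $C_1$ independent of $R$. Put $|\nu|=\int\nu$.

Consider the fixed model with design density $\nu/|\nu|$ and label mean $e_\theta/q$. It is regular, since its log-likelihood derivatives grow polynomially and $\nu$ decays exponentially. The active observations can be obtained by thinning a sample from this model. The size $N$ of that sample is binomial, with mean $(1+o(1))k\lambda p(t_0)|\nu|$.

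Denote the quantities of the fixed model by primes. Data processing, Jensen's inequality and (1) give

$$
M_k(\Gamma)\le e^{\mathbb E\log M'_N(K)}\le\mathbb EM'_N(K)
\le(1+o(1))\frac{k\lambda p(t_0)}{2\pi e}\int_K\sqrt{\det(|\nu|\mathcal I')}.
$$

Finally,

$$
|\nu|\mathcal I'=\mathcal I_R+C_1\int_{|\xi|>R}\frac{\nabla e_\theta\nabla e_\theta^T}{e_\theta(1-e_\theta/q)}\,d\xi\longrightarrow\mathcal I_\infty
$$

uniformly on $K$ as $R\to\infty$. Since $\int_K\kappa/\sigma=\kappa\log2$, the two bounds agree. ∎

#### A.3.3. Proof of Proposition 4

Poisson limits are classical for models with jumps [17], as is estimation over finite nets [18]. Here we need convergence of the information uniformly over priors, followed by a summation over about $k^d$ cells.

*Step 1: information per unit volume.* The shear $(y,s)\mapsto(y,s+v_0\cdot y-\tau_0)$ preserves the Poisson intensity. Hence $m_h(D,B)$ is invariant under translations of $D$. It is subadditive by Lemma 1. For parallelepipeds $D,D'$, the dilate $LD$ can be covered by $(1+o(1))\operatorname{vol}(LD)/\operatorname{vol}D'$ translates of $D'$. Taking the infimum over $D'$ gives

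$$
\lim_{L\to\infty}\frac{m_h(LD,B)}{\operatorname{vol}(LD)}=\Lambda_B(h)\quad\text{for every }D. \tag{A.7}
$$

*Step 2: one cell.* Let $\psi:\mathbb R^d\to\mathcal H$ be an inverse stereographic projection in $u$ and the identity in $t$. Its image has full measure. Put $D_q=d\psi_q([0,1]^d)$. We claim that, if $q_k\to q$,

$$
M_k\big(\psi(q_k+[0,L/k]^d)\times[0,B/k]\big)\longrightarrow m_{\psi(q)}(LD_q,B). \tag{A.8}
$$

For $L\ge1$, the left side is at most $CL^d$, locally uniformly in $q$. This follows from Lemma 3 by covering with cells of side $1/k$.

Write $\psi(q_k)=(u_k,t_k)$ and $\psi(q)=(u,t)$. Choose rotations $O_k\to\mathrm{Id}$ with $O_ku=u_k$, and use the coordinates $x=O_k(t_ku+y+su/k)$. The sample points then have intensity $p(x)\,dy\,ds$. Let $\mathcal W_R=\{|y|\le R,\ |s|\le R\}$.

Apply the pointwise bound in (A.5) with $\lambda=\delta=C/k$. Under any prior on the cell, the labels outside $\mathcal W_R$ add at most

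$$
C\int_{\mathcal W_R^c}e^{-c(|y|+|s|)}\,dy\,ds
$$

to the information. The same computation applies to (2), because $|v\cdot y-\tau|\le C(1+|y|)$ and $b\le B$. The bound vanishes as $R\to\infty$, so it suffices to compare the two experiments on a fixed window.

On $\mathcal W_R$, the intensity converges uniformly to $p(tu+y)$. For $(u',t')=\psi(q_k+\zeta/k)$ and $(v,\tau)=d\psi_q\zeta$, we have, uniformly in $\zeta\in[0,L]^d$,

$$
k(u'\cdot x-t')=s+v\cdot y-\tau+o(1).
$$

Also, $\int[F((s+\eta)/b)-F((s-\eta)/b)]\,ds=2\eta$ for every $b\ge0$. With $b=k\beta$, the intensities of the labelled points therefore converge in $L^1$, uniformly in the parameter. By the Poisson approximation to the binomial, the two labelled configurations can be coupled to agree except with probability $\eta_k\to0$, uniformly in the parameter.

Let $N,N'$ be their numbers of points. Condition on whether they agree. This shows that their values of $H(\mathbf Z|\mathbf X)$ differ by at most

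$$
H_2(\eta_k)+\log2\cdot\mathbb E[(N+N')\mathbf 1_{\rm disagreement}].
$$

This tends to zero because $N$ and $N'$ have bounded second moments. The same bound holds for $H(\mathbf Z|\mathbf X,\theta)$. The informations thus differ by $o(1)$ uniformly over priors, which proves (A.8).

*Step 3: upper bound.* Let $E$ be a compact subset of the image of $\psi$. Cover $\psi^{-1}(E)$ by the grid cubes of side $L/k$ that meet it. Subadditivity, (A.8) and dominated convergence give

$$
\limsup_k k^{-d}M_k(E\times[0,B/k])\le L^{-d}\int_{\psi^{-1}(E)}m_{\psi(q)}(LD_q,B)\,dq .
$$

The integrand is measurable, being a pointwise limit of step functions. By (A.7) and dominated convergence, the right side tends to $\int_E\Lambda_B$ as $L\to\infty$. For a general compact $E$, split the sphere into two closed hemispheres and use two charts.

*Step 4: locating the hyperplane.* Fix a closed cube $\mathcal Q\subset\mathbb R^d$. Let $\mathcal D(q,q')$ be the probability that the half-spaces $\psi(q)$ and $\psi(q')$ classify $X$ differently. On $\mathcal Q$,

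$$
c|q-q'|\le\mathcal D(q,q')\le C|q-q'|.
$$

The upper bound follows from (A.5). For the lower bound, $\mathcal D$ is continuous and positive off the diagonal. Suppose that $q_n,q_n'\to q$ and $(q_n'-q_n)/|q_n'-q_n|\to\zeta$. With $\psi(q)=(u,t)$ and $(v,\tau)=d\psi_q\zeta\ne0$, Fatou's lemma gives

$$
\liminf_n\frac{\mathcal D(q_n,q_n')}{|q_n-q_n'|}\ge\int_{u^\perp}|v\cdot y-\tau|\,p(tu+y)\,dy>0 .
$$

The lower bound follows by compactness.

Let $N(q')$ count the observations misclassified by $\psi(q')$. Let $\hat q$ minimize it over $\mathcal Q\cap k^{-1}\mathbb Z^d$. Suppose that the parameter is $(\psi(q),\beta)$ with $q\in\mathcal Q$ and $\beta\le B/k$. By (A.5), a label differs from that of the step $\psi(q)$ with probability at most $C/k$. So $N(q')$ is binomial with mean $k\mathcal D(q,q')+O(1)$. If $q_0$ is a grid point nearest to $q$, then

$$
\mathbb P(\hat q=q')\le\mathbb Ee^{N(q_0)-N(q')}
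\le\big(\mathbb Ee^{2N(q_0)}\,\mathbb Ee^{-2N(q')}\big)^{1/2}\le Ce^{-ck|q'-q|}.
$$

Summing over the grid gives $\mathbb E|\hat q-q|\le C/k$, uniformly over these parameters.

*Step 5: lower bound.* Consider the cubes $\mathcal Q_j=((L+\sqrt L)j+[0,L]^d)/k$, $j\in\mathbb Z^d$, that lie in $\mathcal Q$. Put $E_j=\psi(\mathcal Q_j)\times[0,B/k]$. Choose $j$ with probability proportional to $M_k(E_j)$, and then use an optimal prior on $E_j$. By (A.2), the resulting information is

$$
\log\sum_jM_k(E_j)-H(j|Y).
$$

Let $\hat\jmath$ index the cube nearest to $\hat q$. The gaps between the cubes give $\sqrt L\,|\hat\jmath-j|_\infty\le2k|\hat q-q|$. Therefore $\mathbb E|\hat\jmath-j|_\infty\le C/\sqrt L$. By Gibbs' inequality,

$$
H(j|Y)\le H(j-\hat\jmath)\le CL^{-1/4}+\log\sum_{i\in\mathbb Z^d}e^{-L^{1/4}|i|_\infty}=:\eta(L),
$$

and $\eta(L)\to0$ as $L\to\infty$. Using (A.8) again,

$$
\liminf_k k^{-d}M_k(\psi(\mathcal Q)\times[0,B/k])\ge\frac{e^{-\eta(L)}}{(L+\sqrt L)^d}\int_{\mathcal Q}m_{\psi(q)}(LD_q,B)\,dq .
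$$

The right side is positive because $m_h\ge1$. Step 3 then shows that $\int_{\psi(\mathcal Q)}\Lambda_B>0$ for every cube $\mathcal Q$. Letting $L\to\infty$ and then $\mathcal Q\uparrow\mathbb R^d$ gives the required lower bound. ∎

## Appendix B. Limits of the optimal priors and posteriors

### B.1. Proof of Theorem 1

Put $\mu_k=e^{I_k^*}(2\pi e/k)^{m/2}\pi_k$. For every closed rectangle $K\subset U$, (A.3) and (1) give

$$
\limsup_k\mu_k(K)\le\int_KJ. \tag{B.1}
$$

Let $O\subset U$ be an open set containing $K$. By soundness, each $P_{\theta_0}$ with $\theta_0\in K$ has a weak neighborhood containing no $P_\theta$ with $\theta\notin O$. We may take this neighborhood to require that the expectations of finitely many bounded continuous functions be within $3\eta$ of their values at $\theta_0$.

Finitely many of the corresponding neighborhoods of radius $\eta$ cover $\{P_\theta:\theta\in K\}$. Let $\mathcal T_k$ be the event that the empirical measure lies in one of their enlargements of radius $2\eta$. By Hoeffding's inequality, with $\varepsilon_k=Ce^{-ck}$,

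$$
\inf_{\theta\in K}P_\theta^{\otimes k}(\mathcal T_k)\ge1-\varepsilon_k,\qquad
\sup_{\theta\notin O}P_\theta^{\otimes k}(\mathcal T_k)\le\varepsilon_k .
$$

Let $\rho$ be the normalized Jeffreys prior on $K$. Lemma 2, (A.1) and data processing give, for large $k$,

$$
I_k^*-I(\rho|k)\ge KL(Q_\rho\|Q_{\pi_k})\ge(1-\varepsilon_k)\log\frac1{Q_{\pi_k}(\mathcal T_k)}-H_2(\varepsilon_k).
$$

Since $\varepsilon_kI_k^*\to0$, it follows that

$$
\pi_k(O)+\varepsilon_k\ge Q_{\pi_k}(\mathcal T_k)\ge(1-o(1))\,e^{I(\rho|k)-I_k^*}.
$$

The assumption $I_k^*=o(k)$ gives $\varepsilon_ke^{I_k^*}\to0$. Hence $\liminf_k\mu_k(O)\ge\int_KJ$ by (1).

Together with (B.1), this gives $\mu_k(E)\to\int_EJ$ for every bounded rectangle $E$ whose closure lies in $U$. Uniform approximation of $\varphi$ by step functions completes the proof. ∎

### B.2. Proof of Theorem 2

Write $\kappa_*=\kappa/(2\pi e)$. Fix an integer $T\ge1$ and $0<\varepsilon<1/2$. A block $\Gamma$ is called dyadic if $\lambda$ is a power of $2$ and $t_0\in\lambda\mathbb Z$.

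*Upper bound.* Let $E\subset\mathbb R$ be an interval and let $0\le v<v'\le1$. Consider the set $\{t\in E,\ k^{-v'}\le\beta\le k^{-v}\}$. Cover its part with $|t|\le T$ and $k^{-1+\varepsilon}\le\beta\le k^{-\varepsilon}$ by dyadic blocks.

By Proposition 3 and a Riemann sum, each layer contributes at most $\kappa_*k\log2\,(\int_Ep+o(1))$. There are at most $(v'-v)\log_2k+2$ layers. By Proposition 2(b), the remaining part contributes at most $C(e^{-c_0T}+\varepsilon)k\log k+Ck$. Letting $T\to\infty$ and $\varepsilon\to0$ gives

$$
\limsup_k\frac{M_k\{t\in E,\ k^{-v'}\le\beta\le k^{-v}\}}{k\log k}\le\kappa_*(v'-v)\int_Ep. \tag{B.2}
$$

Since $M_k\{\beta\notin(1/k,1)\}=O(k)$, we obtain $e^{I_k^*}\le(\kappa_*+o(1))k\log k$.

*Lower bound.* Take all dyadic blocks contained in $[-T,T]\times[k^{-1+\varepsilon},k^{-\varepsilon}]$, and set

$$
\omega_\Gamma=\frac{\lambda\log2}{\log k}\min_{[t_0,t_0+\lambda]}p,\qquad
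\omega_k=\sum_\Gamma\omega_\Gamma,\qquad
\pi_k^\circ=\frac1{\omega_k}\sum_\Gamma\omega_\Gamma\rho_\Gamma .
$$

Then $\omega_k\to\omega=(1-2\varepsilon)\int_{-T}^Tp$. We show that $H(\Gamma|Y)\to0$ under $\pi_k^\circ$.

Let $\hat\theta$ maximize the likelihood over a grid of mesh $k^{-2}$ in $[-T,T]\times(0,1]$. This grid has $O(k^4)$ points. Let $\theta_0$ be a grid point nearest to the true $\theta$. Integrating the derivatives of $f_\theta$ in $x$ gives $\|f_\theta-f_{\theta_0}\|_{L^1(p)}\le C|\theta-\theta_0|$. The two sample laws are thus within $C/k$ in total variation.

Under $\theta_0$, the likelihood at $\theta'$ is at least that at $\theta_0$ with probability at most $e^{-k\mathrm{Hel}(\theta_0,\theta')}$. A union bound gives $\mathrm{Hel}(\theta_0,\hat\theta)\le5(\log k)/k$ with probability $1-O(1/k)$, under either law. On this event, Lemma 4 and $\beta\ge k^{-1+\varepsilon}$ give $|\hat\theta-\theta|\le\beta k^{-\varepsilon/3}$ for large $k$.

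The prior probability that $\theta$ is this close to the boundary of its block is $O(k^{-\varepsilon/3})$. There are $O(k)$ blocks, so Fano's inequality gives $H(\Gamma|Y)\to0$.

By Proposition 3, $e^{I(\rho_\Gamma|k)}\sim\kappa_*\omega_\Gamma k\log k$ uniformly over the blocks. Hence (A.2) yields

$$
I(\pi_k^\circ|k)=\log(\omega\kappa_*k\log k)+o(1). \tag{B.3}
$$

As $\omega$ can be arbitrarily close to $1$, the expansion of $I_k^*$ follows.

*Limit law.* Apply Lemma 1 to $E_k=\{t\le x,\ k^{-v}\le\beta\le1\}$, using (B.2) and Proposition 2(b) for this set and its complement. We obtain $\pi_k(E_k)\to v\int_{-\infty}^xp$ for all $x\in\mathbb R$ and $0<v\le1$. This is the stated convergence. ∎

### B.3. Proof of Theorem 3

Let $E\subset\mathcal H$ be closed. Apply Proposition 4 to $E\cap\{|t|\le T\}$ and Proposition 2(c) to the remainder. Letting $B\to\infty$ and then $T\to\infty$ gives

$$
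\limsup_k k^{-d}M_k\{h\in E\text{ or }\beta=\infty\}\le\int_E\Lambda. \tag{B.4}
$$

The lower bound in Proposition 4 and monotone convergence then give $k^{-d}e^{I_k^*}\to\int_{\mathcal H}\Lambda$. This limit is finite by Proposition 2(c). Its positivity, and the full support of $\Pi$, follow from Proposition 4.

If $E$ is closed with null boundary, apply (B.4) to $E$ and to the closure of its complement. Lemma 1 gives $\pi_k(h\in E)\to\Pi(E)$. For any $B_k\to\infty$, Proposition 2(c) gives $M_k\{\beta>B_k/k\}=o(k^d)$. Hence $\pi_k(k\beta>B_k)\to0$, so $k\beta$ is bounded in probability.

For standard Gaussian $X$, the Poisson intensity is $\Phi'(t)$ times the standard Gaussian density on $u^\perp$. Multiplying $s,v,\tau,b$ by $\Phi'(t)$ removes the dependence on $t$, and a rotation removes the dependence on $u$. This multiplies volumes in $(v,\tau)$ by $\Phi'(t)^d$. Therefore $\Lambda(u,t)\propto\Phi'(t)^d\propto e^{-dt^2/2}$. ∎

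### B.4. Proof of Theorem 4

Let $\ell$ be the likelihood of the fixed data.

(a) In the coordinates $w$, $\Theta$ is open in $\mathbb R^{d+1}$, and the model is regular on it by Assumptions 1 and 2. It is also sound. Indeed, if $P_{\theta_n}\to P_\theta$ weakly with $\theta\in\Theta$, every $L^1(p)$ limit point of $f_{\theta_n}$ equals $f_\theta$. The description of $\overline\Theta$ in Section 2 then gives $w_n\to w$.

Since $I_k^*=O(\log k)$, Theorem 1 applies. The measures $\mu_k$ of B.1 converge vaguely on $\Theta$ to $J(w)\,dw$.

By overlap and compactness, $\min_i\epsilon_i\,w\cdot\tilde x_i\le-c|w|$. Thus $\ell\le Ce^{-c|w|}$, and $\ell$ vanishes on the unit steps and on the constants $0$ and $1$. By (A.3) and Proposition 2(a), for $r\ge1$,

$$
\mu_k\{|w|\le r\}\le Cr^{d+1},\qquad
\limsup_k\mu_k\{|w|\le r,\ \beta\ge1/\eta\}\le C\eta^dr .
$$

The set $K_{r,\eta}=\{|w|\le r,\ \beta\le1/\eta\}$ is compact in $\Theta$. For integer $r$,

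$$
\limsup_k\int_{\overline\Theta\setminus K_{r,\eta}}\ell\,d\mu_k\le C\sum_{j\ge r}(j+1)^{d+1}e^{-cj}+C\eta^dr .
$$

This is made arbitrarily small by choosing $r$ large and then $\eta$ small. Hence $\ell\mu_k$ converges weakly to $\ell J\,dw$, which has finite positive mass. Normalizing proves (a).

(b) By Theorems 2 and 3, $\pi_k$ converges weakly on $\overline\Theta$ to the law of a unit step with hyperplane distributed as $\Pi$. The likelihood is bounded, and it is continuous at every step whose hyperplane contains no $x_i$. Since $\Pi$ has a density, these steps have full measure.

On these steps, $\ell$ is the indicator that the hyperplane separates the data. The separating hyperplanes form a nonempty open set, which has positive $\Pi$-measure. Multiplying by $\ell$ and normalizing proves (b). ∎

### B.5. Proof of Proposition 1

(a) For a compact $K\subset\Theta$, (A.2) and Proposition 2(a) give

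$$
I_k^*-I(\pi|k)\ge\pi(K)\Big(I_k^*-\frac{d+1}2\log k-C_K\Big)-\log2 .
$$

Apply Theorem 2 or 3, and let $\pi(K)\to1$.

(b) The prior built in B.2 satisfies $\omega_k\pi_k^\circ\le\pi_k^\flat$. Write $\pi_k^\flat=\omega_k\pi_k^\circ+(1-\omega_k)\pi_k'$. To control $\pi_k'$, we use the inequality of Haussler and Opper [19], valid for every prior $\pi$:

$$
I(\pi|k)\ge-\int\log\Big(\int e^{-k\mathrm{Hel}(\theta,\theta')}\pi(d\theta')\Big)\pi(d\theta). \tag{B.5}
$$

Let $1/k\le\beta\le1$ and $N=kp_*(t)\le Ck$. By Lemma 4,

$$
\int e^{-k\mathrm{Hel}(\theta,\theta')}\pi_k^\flat(d\theta')
\le e^{-cN}+\frac C{\log k}\int_{1/k}^1\int_{\mathbb R}e^{-cN\min(\Delta^2/\beta,\,\Delta)}\,dt'\,\frac{d\beta'}{\beta'} .
$$

The part $\beta'\ge\beta/2$ of the double integral is at most $(C/\beta)(\beta/N+1/N^2)\le Ck/N^2$. On the other part, $\Delta\ge\beta/2$ and $1/\beta'\le k$, which gives the same bound. Since $e^{-cN}\le C/N^2$, the whole expression is at most $C/(p_*(t)^2k\log k)$.

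As $\pi_k'\le\pi_k^\flat/(1-\omega_k)$, (B.5) gives

$$
I(\pi_k'|k)\ge\log(k\log k)+\log(1-\omega_k)-C-2\int|\log p_*|\,d\pi_k' .
$$

The mutual information is concave in the prior. With (B.3) and Theorem 2, we obtain, for every $R>0$,

$$
\limsup_k\big(I_k^*-I(\pi_k^\flat|k)\big)\le H_2(\omega)+(C+2R)(1-\omega)+2\int_{|\log p_*|>R}p\,|\log p_*| .
$$

Let $\omega\to1$ and then $R\to\infty$. ∎
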